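# A short proof of the stability bound for stochastic gradient descent on homogeneous neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Lemire Paquin, Chaib-draa and Giguère, which bounds the on-average stability of stochastic gradient descent with respect to the normalized loss of a homogeneous network. The original argument follows a weighted conditional expectation of normalized distances throughout training. We normalize only once, at the last iterate. The Dunkl–Williams inequality then gives two terms, each depending on a single run of the algorithm, and both are bounded by relabelling the training examples. We recover the theorem with its exact constants and obtain a sharper bound along the way. The argument also applies under ordinary smoothness.

*Keywords:* Generalization, Stochastic gradient descent, Stability, Dunkl–Williams inequality

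## 1. Introduction

Deep networks trained by stochastic gradient descent (SGD) often predict well on new data. Algorithmic stability offers one explanation: an algorithm generalizes if replacing a training example has little effect on its output (Bousquet and Elisseeff, 2002; Hardt et al., 2016). For a homogeneous network, the predicted class depends only on the direction of each weight matrix. Lemire Paquin et al. (2023) therefore evaluate the loss after normalizing every layer. Their main theorem (Theorem 5.4 in their paper) bounds the resulting on-average stability by ratios of gradient norms to weight norms.

The difficulty is that the weight norms are random. Their proof divides the distance between two runs by the *smaller* of the two norms. This denominator involves both runs and changes at every step. Controlling it takes six notions of distance and a recursion for conditional expectations, with weights that depend on the future of both trajectories.

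We divide by the *sum* of the two final norms. Each gradient can then be paired with the norm from its own run, and in a single run no training example has a special role. This costs a factor of 2, which the inequality $2x\le e^x$ absorbs.

The contributions of this paper are the following:

1) A self-contained proof of the main theorem at full strength, using one deterministic recursion and one symmetry argument.
2) A sharper bound whose data-dependent quantity involves only one run of SGD.
3) Versions of the argument under ordinary smoothness, under weak convexity and without smoothness.

## 2. Related work

Hardt et al. (2016) couple two runs of SGD, bound the expansion of each step and treat an initial burn-in period separately. We use all three ideas. Kuzborskij and Lampert (2018) and Lei and Ying (2020) derive data-dependent bounds by averaging over the training set.

The setting and the target statement come from Lemire Paquin et al. (2023), whose proof is the only earlier one we know. Ma et al. (2026) also study the stability of homogeneous networks. They project the trajectory onto a sphere to allow slower decay of the learning rate, and prove different bounds under different assumptions.

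The closest techniques concern Euclidean distances. Nikolakakis et al. (2023) average over the replaced index, using the fact that a batch of size $B$ is affected by at most $B$ of the $n$ possible replacements. Lei et al. (2023) prove a non-convex minibatch bound with the same product weights as our $a_t$ below. Our recursion and our counting argument are of this kind. Such counting does not apply directly when the denominator is the minimum of two norms, since that minimum depends on the replaced index. What we add is the use of the inequality of Dunkl and Williams (1964) to remove this dependence.

## 3. Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and let $\ell(W,z)\ge0$ be a loss. At each step $t$, we draw $B$ indices independently and uniformly from $\{1,\dots,n\}$. The corresponding examples form the batch $B_t$, and $L_{B_t}$ is their average loss. Given deterministic learning rates $\lambda_t\ge 0$, SGD computes

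$$W_{t+1}=W_t-\lambda_t\nabla L_{B_t}(W_t),\qquad 0\le t<T.$$

The initial point, the indices and the data are mutually independent.

Fix $i$, and let $S^{(i)}$ be $S$ with $z_i$ replaced by an example $z$. A prime marks the run on $S^{(i)}$ with the same initial point and the same indices. We put $I_t=1$ if the index $i$ is drawn at step $t$, and $I_t=0$ otherwise. Thus $\mathbb E I_t\le B/n$.

Stability is measured with a normalized loss $\ell^\alpha$, specified in each of the next two sections. The definitions follow Elisseeff et al. (2005) and Lemire Paquin et al. (2023).

**Definition 3.1.** The uniform stability $\epsilon^\alpha_{uni}$ is the supremum of $\mathbb E|\ell^\alpha(W_T,\bar z)-\ell^\alpha(W'_T,\bar z)|$ over $i,S,z,\bar z$. The expectation is over the algorithm only.

**Definition 3.2.** The on-average stability is $\epsilon^\alpha_{av}=\max_i\mathbb E|\ell^\alpha(W_T,z)-\ell^\alpha(W'_T,z)|$. The expectation is over the algorithm, $S$ and an independent $z\sim\mathcal D$.

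Norms are Euclidean for vectors and Frobenius for matrices. For non-zero $v,w$, we write

$$\theta(v,w)=\left\|\frac v{\|v\|}-\frac w{\|w\|}\right\|.$$

As in the original statements, weight norms that appear in denominators are taken to be non-zero almost surely. Appendix A contains the proofs for Section 4, and Appendix B those for Section 5.

## 4. Convex case: Normalizing at the last iterate

Linear classifiers show the method in a setting where the denominator causes no trouble. Here $\ell^\alpha(W,z)=\ell(\alpha W/\|W\|,z)$ with $\alpha>0$. A function is called $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Theorem 4.1** (Lemire Paquin et al., 2023, Theorem 4.3). *Let $\ell(\cdot,z)$ be convex, $\beta$-smooth and $L$-Lipschitz for every $z$. If $\lambda_t\le2/\beta$, $\|W_0\|\ge K$ and $\hat K:=K-L\sum_{t<T}\lambda_t>0$, then*

$$\epsilon^\alpha_{uni}\le\frac{2\alpha L^2B}{n\hat K}\sum_{t=0}^{T-1}\lambda_t .$$

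The proof, which is essentially the original one, bounds the final Euclidean distance and divides by the constant $\hat K$. We next follow the same plan when no such constant is available.

## 5. Non-convex case

Consider a network $f_W(x)=W_m\sigma(\cdots W_2\sigma(W_1x))$ with $m$ layers and a positively homogeneous activation $\sigma$. For $z=(x,y)$, write $\ell(W,z)=\ell(f_W(x),y)$. The normalized loss $\ell^\alpha(W,z)$ is obtained by replacing every layer $W_j$ with $\alpha W_j/\|W_j\|$. Layer $j$ of the iterate at time $t$ is denoted by $W_{j,t}$.

Throughout this section we assume that $\|x\|\le R$, that $\ell(s,y)$ is $L$-Lipschitz in the score $s$, and that $0\le\ell^\alpha\le M_\alpha$.

Let $c_k$ bound the norm of the output of layer $k$, before activation, over all normalized networks and all inputs. Let $b_k$ and $\gamma_k$ satisfy

$$\|\sigma(u)\|\le b_k\|u\|,\qquad\|\sigma(u)-\sigma(v)\|\le\gamma_k\|u-v\|\qquad\text{for }\|u\|,\|v\|\le c_k.$$

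These are the constants $B_{c_k}$ and $L_{c_k}$ of the original paper. Put $\tau_j=\prod_{k=1}^{j-1}b_k\prod_{k=j}^{m-1}\gamma_k$.

The following perturbation estimate is equation (16) of Lemire Paquin et al. (2023); see also Neyshabur et al. (2018). We prove it in Appendix B.

**Lemma 5.1.** *For all $W,W'$ with non-zero layers and all $z$,*

$$|\ell^\alpha(W,z)-\ell^\alpha(W',z)|\le LR\alpha^m\sum_{j=1}^m\tau_j\,\theta(W_j,W'_j).$$

**Definition 5.2.** Let $\nabla^{(j)}$ be the gradient with respect to layer $j$. The loss is $\{\beta_j\}$-layerwise smooth if, for all $j,z,W,W'$,

$$\|\nabla^{(j)}\ell(W,z)-\nabla^{(j)}\ell(W',z)\|\le\beta_j\|W_j-W'_j\|.$$

We set $\beta=\max_j\beta_j$.

The original bound is expressed through

$$K_t^{(j)}=\min\{\|W_{j,t}\|,\|W'_{j,t}\|\},\qquad C_j=\max_{t_0\le t<T}\frac{K_t^{(j)}}{K_{t+1}^{(j)}},\qquad \zeta_t=\sum_{j=1}^m\tau_j\,\mathbb E\left[C_j^{T-t}\frac{\|\nabla^{(j)}L_{B_t}(W_t)\|}{K_t^{(j)}}\right],$$

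where $t_0$ is the length of the burn-in period. Our proof works with

$$\xi_t=\sum_{j=1}^m\tau_j\,\mathbb E\left[\frac{\|\nabla^{(j)}L_{B_t}(W_t)\|}{\|W_{j,T}\|}\right],\qquad a_t=\lambda_t\prod_{k=t+1}^{T-1}(1+\beta\lambda_k).$$

**Theorem 5.3 (Main theorem).** *Assume $\{\beta_j\}$-layerwise smoothness. For arbitrary learning rates and every integer $t_0\ge0$,*

$$\epsilon^\alpha_{av}\le\frac{4BLR\alpha^m}{n}\sum_{t=t_0}^{T-1}a_t\xi_t+M_\alpha\frac{Bt_0}{n}.\tag{1}$$

*In particular, if $\lambda_t\le c/t$ for $t\ge1$, then*

$$\epsilon^\alpha_{av}\le\inf_{t_0\in\{1,\dots,\lfloor n/B\rfloor\}}\left[\frac{2BLR\alpha^m}{(n-B)\beta}\left(\frac{T-1}{t_0-1}\right)^{c\beta}\sum_{t=t_0}^{T-1}\zeta_t+M_\alpha\frac{Bt_0}{n}\right].\tag{2}$$

Inequality (2) is Theorem 5.4 of Lemire Paquin et al. (2023). A coefficient with a zero denominator is read as $+\infty$. In our proof, $K_t^{(j)}$ and $C_j$ appear only in the final check that $\xi_t\le\zeta_t$.

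The proof also avoids a delicate step. The original recursion replaces $I_t$ by its mean, although $I_t$ multiplies the batch gradient and a power of $C_j$, both of which depend on the batch at time $t$. Our symmetry argument needs no independence between these factors.

The hypothesis of the theorem is restrictive. For $m=1$, Definition 5.2 is ordinary smoothness. For $m\ge2$, read literally, it forces the loss to be constant in $W$. To see this, form $W'$ from $W$ by setting a layer other than $j$ to zero. The output then vanishes whatever the value of layer $j$, so $\nabla^{(j)}\ell(W,z)=\nabla^{(j)}\ell(W',z)=0$.

Our proof makes no use of this degeneracy. It applies the smoothness inequality only to the pairs $(W_t,W_t')$, and it works equally well under the usual assumption.

**Theorem 5.4.** *Suppose that, for every $z$, the gradient $\nabla\ell(\cdot,z)$ is $\beta$-Lipschitz on a fixed set that almost surely contains the iterates up to time $T$. Then (1) holds with $\nabla$ in place of $\nabla^{(j)}$ in the definition of $\xi_t$.*

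This covers, for example, the cross-entropy loss with quadratic activations and bounded initialization, at any depth. The first $T$ iterates stay in a fixed ball, on which the Hessian is bounded, although the resulting $\beta$ may be large.

Weak convexity, used for gradient descent by Richards and Rabbat (2021), changes only the expansion factor of a step.

**Theorem 5.5.** *Assume layerwise smoothness. Suppose that $\ell(\cdot,z)$ is twice differentiable and that the diagonal Hessian block of each layer always has eigenvalues at least $-\epsilon$, where $\epsilon\ge0$. If $\lambda_t=\lambda\le2/\beta$, then for every integer $t_0\ge0$,*

$$\epsilon^\alpha_{av}\le\frac{4BLR\alpha^m\lambda}{n}\,e^{(T-1-t_0)\lambda\epsilon}\sum_{t=t_0}^{T-1}\xi_t+M_\alpha\frac{Bt_0}{n}.$$

Theorem 5.6 of Lemire Paquin et al. (2023) has $2(T-t_0)$ in place of $4$ and $\zeta_t$ in place of $\xi_t$, and its exponent is divided by $1-2\lambda\epsilon>0$. Our bound is therefore at least as strong for every $t_0\ne T-1$. We do not claim their constant at $t_0=T-1$.

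Without smoothness, we recover the original statement exactly.

**Theorem 5.6** (Lemire Paquin et al., 2023, Theorem 5.7). *Fix a measurable rule for choosing the gradient at points of non-differentiability. For every integer $t_0\ge0$,*

$$\epsilon^\alpha_{av}\le2LR\alpha^m\sum_{t=t_0}^{T-1}\lambda_t\zeta_t+M_\alpha\frac{Bt_0}{n}.$$

## 6. Conclusion

The normalized stability bound follows from the ordinary Euclidean recursion and one normalization at the end of training. Dividing by the sum of the final norms separates the two runs, and symmetry then supplies the factor $B/n$. In the resulting bound, each gradient is compared with the final size of its layer, and the intermediate weight norms play no role. It would be useful to know which realistic assumptions on deep networks allow the full gradient in Theorem 5.4 to be replaced by layerwise gradients.

## Appendix A. Proofs for the convex case

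**Lemma A.1** (Dunkl and Williams, 1964). *For non-zero $v,w$ in a real inner product space,*

$$\theta(v,w)\le\frac{2\|v-w\|}{\|v\|+\|w\|}.$$

**Proof:** With $p=v/\|v\|$ and $q=w/\|w\|$, we have

$$\langle v-w,\,p-q\rangle=(\|v\|+\|w\|)(1-\langle p,q\rangle)=\tfrac12(\|v\|+\|w\|)\,\|p-q\|^2 .$$

By the Cauchy–Schwarz inequality, the left side is at most $\|v-w\|\,\|p-q\|$. ∎

**Proof of Theorem 4.1:** If $F$ is convex and $\beta$-smooth and $0\le\lambda\le2/\beta$, the map $W\mapsto W-\lambda\nabla F(W)$ is 1-Lipschitz (Hardt et al., 2016, Section 3). A step with $I_t=0$ therefore does not increase $\|W_t-W_t'\|$. Since gradients have norm at most $L$,

$$\|W_T-W'_T\|\le2L\sum_{t<T}\lambda_tI_t,\qquad \|W_T\|,\|W'_T\|\ge\hat K.$$

By Lemma A.1, the normalized losses differ by at most $\alpha L\|W_T-W'_T\|/\hat K$. Take expectations and use $\mathbb EI_t\le B/n$. ∎

## Appendix B. Proofs for the non-convex case

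**Proof of Lemma 5.1:** By changing one layer at a time, we may suppose that $W$ and $W'$ differ only in layer $j$. In the two normalized networks, the common input to that layer has norm at most $R\prod_{k<j}(\alpha b_k)$. The two outputs of the layer differ by at most $\alpha\,\theta(W_j,W'_j)$ times this amount. For $j\le k<m$, passing from layer $k$ to layer $k+1$ multiplies the difference by at most $\alpha\gamma_k$. The scores thus differ by at most $R\alpha^m\tau_j\theta(W_j,W'_j)$, and the loss is $L$-Lipschitz in the score. ∎

**Proof of Theorem 5.3:** Fix $i$, and let $E$ be the event that $I_t=0$ for all $t<t_0$. Its complement has probability at most $Bt_0/n$, so Lemma 5.1 gives

$$\mathbb E|\ell^\alpha(W_T,z)-\ell^\alpha(W'_T,z)|\le LR\alpha^m\sum_{j=1}^m\tau_j\,\mathbb E\big[\mathbf 1_E\,\theta(W_{j,T},W'_{j,T})\big]+M_\alpha\frac{Bt_0}n.\tag{3}$$

Fix a layer $j$ and put

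$$\delta_t=\|W_{j,t}-W'_{j,t}\|,\qquad g_t=\|\nabla^{(j)}L_{B_t}(W_t)\|,\qquad X_t=\frac{g_t}{\|W_{j,T}\|}.$$

Define $g'_t$ and $X'_t$ in the same way from the second run.

*Step 1: Separating the runs.* When $I_t=0$, the batches agree and the two layer gradients differ by at most $\beta\delta_t$. When $I_t=1$, they differ by at most $g_t+g'_t$. Hence

$$\delta_{t+1}\le(1+\beta\lambda_t)\delta_t+\lambda_tI_t(g_t+g'_t).\tag{4}$$

On $E$ the runs agree up to time $t_0$, so $\delta_T\le\sum_{t=t_0}^{T-1}a_tI_t(g_t+g'_t)$. Lemma A.1 now yields

$$\mathbf 1_E\,\theta(W_{j,T},W'_{j,T})\le2\sum_{t=t_0}^{T-1}a_tI_t\frac{g_t+g'_t}{\|W_{j,T}\|+\|W'_{j,T}\|}\le2\sum_{t=t_0}^{T-1}a_tI_t(X_t+X'_t).\tag{5}$$

*Step 2: Symmetry.* Permute the entries of $S$ and relabel all drawn indices accordingly. This preserves the joint law of the data, the indices and the initial point. It also leaves every batch of examples unchanged, and hence leaves $X_t$ unchanged. The $n$ numbers

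$$\mathbb E\big[X_t\,\mathbf 1\{\text{index }k\text{ is drawn at step }t\}\big],\qquad k=1,\dots,n,$$

are therefore equal. Their sum is at most $B\,\mathbb EX_t$, since a step draws at most $B$ distinct indices. Moreover, $S^{(i)}$ has the same law as $S$, and both are independent of the indices and the initial point. Thus

$$\mathbb E[I_tX'_t]=\mathbb E[I_tX_t]\le\frac Bn\,\mathbb EX_t .$$

Taking expectations in (5) and substituting into (3) proves (1).

*Step 3: The stated constants.* The ratios $K^{(j)}_s/K^{(j)}_{s+1}\le C_j$ telescope, so for $t_0\le t<T$,

$$\frac1{\|W_{j,T}\|}\le\frac1{K_T^{(j)}}\le\frac{C_j^{T-t}}{K_t^{(j)}}.\tag{6}$$

Hence $\xi_t\le\zeta_t$. We may assume that $t_0\ge2$, $\beta>0$ and $B<n$, since otherwise the coefficient in (2) is infinite. The inequalities $2x\le e^x$, $1+x\le e^x$ and $\frac1k\le\log\frac k{k-1}$ give, for $t_0\le t<T$,

$$2\beta a_t=2\beta\lambda_t\prod_{k=t+1}^{T-1}(1+\beta\lambda_k)\le\exp\Big(c\beta\sum_{k=t}^{T-1}\frac1k\Big)\le\left(\frac{T-1}{t_0-1}\right)^{c\beta}.$$

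Inserting these two bounds into (1) and using $\frac1n\le\frac1{n-B}$ proves (2). ∎

**Proof of Theorem 5.4:** Take $\delta_t=\|W_t-W'_t\|$ and $g_t=\|\nabla L_{B_t}(W_t)\|$, and keep $X_t=g_t/\|W_{j,T}\|$. Ordinary smoothness gives (4). Since $\|W_{j,T}-W'_{j,T}\|\le\delta_T$, inequality (5) holds for every layer. Inequality (3) and Step 2 are unchanged. ∎

**Proof of Theorem 5.5:** By Definition 5.2, the update of layer $j$ on a given batch is a function of that layer alone. Its Jacobian is symmetric with eigenvalues in $[1-\lambda\beta,\,1+\lambda\epsilon]\subseteq[-1,\,1+\lambda\epsilon]$, so the update is $(1+\lambda\epsilon)$-Lipschitz. Thus (4) holds with $\epsilon$ in place of $\beta$. Steps 1 and 2 then give (1) with $a_t$ replaced by

$$\lambda(1+\lambda\epsilon)^{T-1-t}\le\lambda e^{(T-1-t_0)\lambda\epsilon},$$

which is the claimed bound. ∎

**Proof of Theorem 5.6:** We use the notation from the proof of Theorem 5.3. Inequalities (3) and (6) do not require smoothness. On $E$, Lemma A.1 and the triangle inequality give

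$$\theta(W_{j,T},W'_{j,T})\le\frac{\delta_T}{K_T^{(j)}}\le\sum_{t=t_0}^{T-1}\lambda_t\frac{g_t+g'_t}{K_T^{(j)}}.$$

Exchanging $z_i$ and $z$ preserves the joint law, swaps the two runs and fixes $K_T^{(j)}$. Hence $\mathbb E[g'_t/K_T^{(j)}]=\mathbb E[g_t/K_T^{(j)}]$. Apply the second inequality of (6) and substitute into (3). ∎
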